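# Coefficients of Cutting Planes from Totally Unimodular Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Bonami, Conforti, Cornuéjols, Molinaro and Zambelli implies that, for a two-term disjunction on a cone, cuts with multipliers 0 and 1 describe the convex hull when all the constraints together form a totally unimodular matrix. We show that this fails beyond two terms. On cones defined by precedence constraints, every system of complementarity conditions with at least three irredundant terms can produce a facet containing any prescribed list of positive integer coefficients. For homogeneous totally unimodular systems in $\mathbb R^n$ with $k\ge3$ terms and $k\log_2k\le n$, the worst-case facet coefficient lies between $(ck)^{n/2}$ and $(ek)^{n/2}$, where $c>0$ is an absolute constant. Exponential coefficients also occur in stable set polytopes of bipartite graphs with two added edges, and in the assignment polytope with the single condition $x_{12}x_{23}x_{31}=0$.

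**Keywords:** disjunction, convex hull, total unimodularity, complementarity, facet coefficient

## 1 Introduction

Let $P=\{x\in\mathbb R^n:Ax\le b\}$, let $c^1x\le d_1\vee\dots\vee c^kx\le d_k$ be a disjunction, and put $P_i=P\cap\{c^ix\le d_i\}$. We call this system *totally unimodular* if the rows of $A$ together with $c^1,\dots,c^k$ form a totally unimodular matrix. This paper studies how large the coefficients of the facets of $\overline{\operatorname{conv}}(P_1\cup\dots\cup P_k)$ can be for such a system.

For $k=2$, Bonami, Conforti, Cornuéjols, Molinaro and Zambelli [3] describe the hull by inequalities whose multipliers come from minimally dependent sets of rows. These multipliers can be taken to be subdeterminants. They are therefore $0$ or $1$ when the right-hand sides vanish, and at most $(n+1)B$ when the right-hand sides are integers of absolute value at most $B\ge1$. We show that no polynomial bound holds for three terms, and we find the order of growth in $k$.

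Simple systems suffice for the lower bounds. The *order cone* of a finite poset $E$ is
$$P(E)=\{x\in\mathbb R^E_+: x_a\le x_b\text{ whenever }a<b\}.$$
A *pattern* is a family $Z_1,\dots,Z_k$ of finite sets, $k\ge2$, with empty intersection and with no member contained in another. If $E$ contains $Z=Z_1\cup\dots\cup Z_k$, we set
$$P_i=\{x\in P(E):x_z=0\text{ for all }z\in Z_i\},\qquad K(E)=\operatorname{conv}(P_1\cup\dots\cup P_k)=P_1+\dots+P_k .$$
We write $K(E)^\circ$ for the cone of vectors $\alpha$ such that $\alpha x\le0$ is valid for $K(E)$.

Every nontrivial system of monomial equations gives a pattern, once the variables that it forces to zero are left out. The equation $x_1x_2=0$ has two terms and $x_1x_2x_3=0$ has three. The pair $x_1x_2=x_3x_4=0$ has four. When each $Z_i$ is a singleton, we have a totally unimodular system in the sense above.

We start with the easy case. The argument is that of [3, Theorem 7].

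**Lemma 1.** *For a pattern with $k=2$, the cone $K(E)$ is described by inequalities with coefficients in $\{0,\pm1\}$.*

*Proof.* Write $P_i=\{x:A^ix\le0\}$, with rows of the form $e_a-e_b$ or $\pm e_a$. Then
$$K(E)^\circ=\{uA^1:uA^1-vA^2=0,\ u,v\ge0\}.$$
View the rows of $A^1$ and $-A^2$ as arcs of a digraph on $E$ and one additional node. The pairs $(u,v)$ are its nonnegative circulations, so they are generated by directed cycles. For such a cycle, $uA^1$ is the sum of some of its arcs, and each coordinate receives at most one $+1$ and one $-1$. $\square$

Our first result says that every other pattern is as complicated as an arbitrary linear system. The *size* of an integer matrix is its number of columns plus the total number of binary digits of its nonzero entries.

**Theorem 2.** *Take any pattern with $k\ge3$, and any integer matrix $M$ with $p$ columns and size $s$. There is a poset $E\supseteq Z$ with $O(s)+|Z|+k$ elements such that $K(E)$ is full-dimensional and some face of $K(E)^\circ$ is mapped bijectively onto $\{y\in\mathbb R^p_+:My=0\}$ by the projection onto $p$ of the coordinates.*

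**Corollary 3.** *Fix a pattern with $k\ge3$. For any positive integers $\beta_1,\dots,\beta_p$, there is a poset $E$ with $O(\sum_j\log 2\beta_j)$ elements such that $K(E)$ is full-dimensional and has a facet-defining inequality with $1,\beta_1,\dots,\beta_p$ among its coefficients.*

*Proof.* Apply Theorem 2 to the equations $y_j=\beta_jy_0$, $j=1,\dots,p$. The resulting face is an extreme ray of $K(E)^\circ$. Since $K(E)$ is full-dimensional, this ray defines a facet. $\square$

For $k\ge2$, consider all totally unimodular systems in $\mathbb R^n$ with $k$ terms, zero right-hand sides and a full-dimensional hull. Let $\Gamma(n,k)$ be the largest absolute value of a coefficient in a facet-defining inequality of such a hull, written with coprime integers. By [3], $\Gamma(n,2)\le n$.

**Theorem 4.** *There is an absolute constant $c>0$ such that:*

*(i) $\Gamma(n,k)\le(ek)^{n/2}$ for all $n$ and all $k\ge2$;*

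*(ii) $\Gamma(n,k)\ge2^{\lfloor(n-7)/3\rfloor}$ for $k\ge3$ and $n\ge10$;*

*(iii) $\Gamma(n,k)\ge(ck)^{n/2}$ for $k\ge3$ and $k\log_2k\le n$.*

*If the cones are replaced by polytopes $P\subseteq[0,1]^n$ and all right-hand sides are integers, then (ii) and (iii) still hold, and (i) holds with an extra factor $n^{(k-1)/2}$.*

Terms may be repeated, so $\Gamma$ is nondecreasing in $k$. Applying (iii) with $\lfloor k/\log_2k\rfloor$ terms therefore gives
$$\log\Gamma(n,k)=\left(\tfrac12+o(1)\right)n\log k\qquad\text{as }k\to\infty,\text{ uniformly in }n\ge k .$$
We do not determine the best constant in the base.

For any $k$, the hull has a small extended formulation, due to Balas [2]. In the original space, Conforti and Del Pia [4] show that relaxations with at most $n(k-1)$ constraints of $P$ suffice. This bounds the number of rows needed for a cut, whereas Theorem 4 concerns its coefficients. Qu and Lee [9] study when lifting describes a disjunctive hull.

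Theorem 2 is in the tradition of the universality theorems of Itai [8] for two-commodity flows and of De Loera and Onn [5] for three-way transportation polytopes. We borrow their first step, the binary expansion of coefficients. Those theorems represent a linear system by the points of a structured polyhedron. Here it is represented by the valid inequalities of a disjunction with a fixed pattern. Alon and Vũ [1] constructed extremely ill-conditioned 0/1 matrices, which give unrestricted 0/1 polytopes with coefficients $n^{(1/2-o(1))n}$ (see [11]). We use their matrices in the proof of (iii).

Section 2 gives the construction behind the lower bounds above, and Section 3 proves Theorem 4. Section 4 treats stable sets and assignments.

## 2 The Case of Order Cones

Fix a pattern $Z_1,\dots,Z_k$. The idea is to let each term of the disjunction impose its own equations on the coefficients of a cut.

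Let $U$ and $V$ be disjoint finite sets. For each $i=1,\dots,k$, suppose that we are given a family of pairwise disjoint nonempty subsets of $U\cup V$. We call them the *blocks of color $i$*, and each of them has a real number called its *level*.

Let $\lambda_i(w)$ be the level of the block of color $i$ that contains $w$. If there is no such block, set $\lambda_i(w)=+\infty$ for $w\in U$ and $\lambda_i(w)=-\infty$ for $w\in V$. Put
$$I(u)=\{i:\lambda_i(u)<+\infty\}\quad(u\in U),\qquad V_i=\{v\in V:\lambda_i(v)=-\infty\}.$$
These data form a *scheme* if the following conditions hold.

(a) If $u\in U$ and $v\in V$ lie in a common block of some color, then for every $i$ either they lie in a common block of color $i$, or $\lambda_i(v)<\lambda_i(u)$.

(b) For every $u\in U$, the set $I(u)$ is nonempty, and $Z_j\not\subseteq\bigcup_{i\in I(u)}Z_i$ for all $j\notin I(u)$.

When the sets $Z_i$ are singletons, (b) only asks that every element of $U$ lie in some block.

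A scheme defines a poset on the disjoint union $E=U\cup V\cup Z\cup\{q_1,\dots,q_k\}$. Its *lower* elements are those of $U$ and the $q_i$. Its *upper* elements are those of $V\cup Z$. The relations are
$$
\begin{aligned}
u&<v &&\text{if $u$ and $v$ lie in a common block},\qquad & q_i&<v&&\text{if }v\in V_i,\\
u&<z &&\text{if }z\notin\textstyle\bigcup_{i\in I(u)}Z_i, & q_i&<z&&\text{if }z\notin Z_i .
\end{aligned}
$$
Writing $y(S)=\sum_{w\in S}y_w$, let
$$Y=\{y\in\mathbb R_+^{U\cup V}:y(B\cap U)=y(B\cap V)\text{ for every block }B\}.$$
For $y\in Y$, define $\alpha^y\in\mathbb R^E$ by
$$\alpha^yx=\sum_{u\in U}y_ux_u-\sum_{v\in V}y_vx_v+\sum_{i=1}^ky(V_i)\,x_{q_i}.$$

**Lemma 5.** *For every scheme, $K(E)$ is full-dimensional and $\{\alpha^y:y\in Y\}$ is a face of $K(E)^\circ$.*

*Proof.* Call a subset of $E$ *admissible* if it is closed upwards and is disjoint from some $Z_i$. The incidence vector of an admissible set lies in $K(E)$.

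For each $a\in E$, the set $\{b:b\ge a\}$ is admissible. Indeed, it avoids every $Z_i$ if $a\in V$. It avoids some $Z_i$ if $a\in Z$, because the pattern has empty intersection. It avoids $Z_i$ if $a=q_i$, or if $a\in U$ and $i\in I(a)$. The incidence vectors of these $|E|$ sets form a triangular matrix with unit diagonal, so $K(E)$ is full-dimensional.

Next we prove validity. Let $y\in Y$ and $x\in P_i$. For $j\ne i$, some element of $Z_i\setminus Z_j$ lies above $q_j$, so $x_{q_j}=0$. In the same way, (b) gives $x_u=0$ whenever $i\notin I(u)$. Therefore
$$\alpha^yx=\sum_{v\in V_i}y_v(x_{q_i}-x_v)+\sum_{B\text{ of color }i}\Big(\sum_{u\in B\cap U}y_ux_u-\sum_{v\in B\cap V}y_vx_v\Big).$$
The first sum is nonpositive. Within a block $B$, every $x_u$ is at most every $x_v$, and the two sides have equal total weight. So each block also contributes a nonpositive amount, and $\alpha^y\in K(E)^\circ$.

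For each color $i$, list its blocks as $B_1,B_2,\dots$ in order of nondecreasing level. For $t\ge0$, up to the number of these blocks, put
$$T_{i,t}=\{q_i\}\cup V_i\cup(Z\setminus Z_i)\cup B_1\cup\dots\cup B_t .$$
This set contains every element above $q_i$. Now let $u\in B_r\cap U$ with $r\le t$. An element of $Z$ above $u$ is outside $Z_i$. By (a), an element of $V$ above $u$ lies in $B_r$, in an earlier block, or in $V_i$. Hence $T_{i,t}$ is admissible.

Let $F$ be the face of $K(E)^\circ$ defined by $\alpha(T_{i,t})=0$ for all $i,t$ and $\alpha_z=0$ for all $z\in Z$. Every $\alpha^y$ with $y\in Y$ satisfies these equations.

Conversely, let $\alpha\in F$. The sets $T_{i,0}$ give $\alpha_{q_i}=-\alpha(V_i)$, and differences of consecutive sets give $\alpha(B)=0$ for every block. For $v\in V$, the set $\{v\}$ is admissible, so $\alpha_v\le0$. Each $u\in U$ belongs to some $T_{i,t}$. Since $u$ is a minimal element, $T_{i,t}\setminus\{u\}$ is admissible, and so $\alpha_u\ge0$. Thus $\alpha=\alpha^y$ for the vector $y\in Y$ given by $y_w=|\alpha_w|$. $\square$

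**Example 6.** Take three singletons as the pattern. For $m\ge1$, let $U=\{u_0,\dots,u_m\}$ and $V=\{v_t,v'_t:1\le t\le m\}$. For $t=1,\dots,m$, use the following blocks.

| Color | Block | Level |
|---|---|---|
| 1 | $\{u_{t-1},v_t\}$ | $t$ |
| 2 | $\{u_{t-1},v'_t\}$ | $t$ |
| 3 | $\{u_t,v_t,v'_t\}$ | $-t$ |

The element $v_t$ shares blocks only with $u_{t-1}$ and $u_t$. Condition (a) holds for it because $\lambda_1(v_t)<\lambda_1(u_t)$, $\lambda_2(v_t)=-\infty$ and $\lambda_3(v_t)<\lambda_3(u_{t-1})$. The case of $v_t'$ is symmetric, and (b) is clear. The cone $Y$ is a ray. By Lemma 5,
$$\sum_{t=0}^m2^tx_{u_t}+(2^m-1)(x_{q_1}+x_{q_2})\le\sum_{t=1}^m2^{t-1}(x_{v_t}+x_{v'_t})$$
defines a facet of $K(E)$, where $|E|=3m+7$.

*Proof of Theorem 2.* We first reduce to a matrix with entries $0,\pm1$. For a nonzero entry $M_{rj}$ with $\ell$ binary digits, introduce new variables and the equations
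$$\eta_0=y_j,\qquad \eta'_t=\eta_t,\qquad\eta_{t+1}=\eta_t+\eta'_t\qquad(0\le t<\ell-1).$$
These force $\eta_t=2^ty_j$, so the term $M_{rj}y_j$ can be replaced by a signed sum of the $\eta_t$. The nonnegative solutions of the new system project bijectively onto those of the old one. We may therefore assume that $M$ has entries $0,\pm1$, with $O(s)$ columns and $O(s)$ nonzero entries.

For each column $j$, form a separate *rail*. This is a sequence of nodes with increasing real positions that belong alternately to $U$ and $V$. For each row $r$ with $M_{rj}\ne0$, the rail has a *marked* node at position $r$. This node is in $U$ if $M_{rj}=1$ and in $V$ if $M_{rj}=-1$. Between consecutive marked nodes, place one or two unmarked nodes, as the alternation requires. If the rail has no node of $U$, append an unmarked one.

Choose $L$ larger than the absolute value of every position, and define the blocks as follows.

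1. Two consecutive nodes of a rail, with midpoint $\mu$, form a block. It has color 1 and level $\mu$ if the left node is in $U$. Otherwise it has color 2 and level $-\mu$.
2. For each nonzero row $r$, the marked nodes at position $r$ form a block of color 3 and level $0$.
3. If a node $u\in U$ still lacks a block of some color, add a new node $v_u$ to $V$. Make $\{u,v_u\}$ a block of level $L$ in each color that $u$ lacks.

Now $I(u)=\{1,\dots,k\}$ for every $u$, so (b) holds.

We verify (a). It holds for each pair $u,v_u$, because $v_u$ lies in no block without $u$. For two rail nodes it holds in the colors $i\ge4$, where $\lambda_i(v)=-\infty$. It remains to check colors 1, 2 and 3 for rail nodes $u\in U$ and $v\in V$ in a common block. If their positions are $\rho_u$ and $\rho_v$, the construction gives
$$\lambda_1(u)>\rho_u,\qquad\lambda_2(u)>-\rho_u,\qquad\lambda_1(v)<\rho_v,\qquad\lambda_2(v)<-\rho_v.\tag{1}$$

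- If the common block has color 3, then $\rho_u=\rho_v$, and (1) settles colors 1 and 2.
- If it has color 1, then $\rho_u<\rho_v$, and (1) settles color 2.
- If it has color 2, then $\rho_v<\rho_u$, and (1) settles color 1.

In the last two cases, at least one of the nodes is unmarked. Hence either $\lambda_3(v)=-\infty$, or $\lambda_3(v)=0<L=\lambda_3(u)$. This proves (a).

The blocks in steps 1 and 3 force $y\in Y$ to take a single value $y_j$ on rail $j$ and on its added nodes. The blocks in step 2 then state that $My=0$. Select one node of $U$ on the rail of each original column, and project onto these coordinates. Since $|U|+|V|=O(s)$, Lemma 5 completes the proof. $\square$

## 3 The Totally Unimodular Case

We need two known facts. The first follows by pivoting a row basis to the form $(I\mid D)$ and taking $(-D^{\top}\mid I)$.

**Fact 7.** *The kernel of a totally unimodular matrix has a basis whose vectors are the rows of a totally unimodular matrix.*

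**Fact 8** (Alon and Vũ [1]; see also [11]). *There is a constant $c_0\in(0,1]$ such that, for every $q\ge1$, some nonsingular $q\times q$ matrix with entries $0,1$ has an inverse with an entry of absolute value at least $(c_0\sqrt q)^q$.*

The next lemma chains copies of such a matrix, using one color for each of its rows.

**Lemma 9.** *Let $k\ge3$ and $T\ge1$. Let $N$ be a nonsingular 0/1 matrix of order $k-2$, and let $\chi>0$ be the absolute value of an entry of $N^{-1}$. For the pattern of $k$ singletons, there is a poset $E$ with at most $(k-1)T+2k$ elements such that $K(E)$ is full-dimensional and has a facet with two nonzero coefficients whose absolute values have ratio $\chi^T$.*

*Proof.* Say $\chi=|(N^{-1})_{jl}|$. The kernel of the 0/1 matrix $(N\mid e_l)$ is spanned by $g=(-N^{-1}e_l,1)$. Delete the columns where $g$ vanishes, and call the resulting matrix $N'$. Its kernel is spanned by the remaining part of $g$. Call the last column the *input* and column $j$ the *output*, so that $|g_{\rm out}|=\chi|g_{\rm in}|$.

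Take $T$ disjoint copies of the column set of $N'$. Choose signs $\varepsilon_1,\dots,\varepsilon_T$ so that $\varepsilon_tg_{\rm out}$ and $\varepsilon_{t+1}g_{\rm in}$ have opposite signs. Put a column $w$ of copy $t$ in $U$ if $\varepsilon_tg_w>0$, and in $V$ otherwise.

For $t<T$, the output of copy $t$ and the input of copy $t+1$ form a block, which we call a *link*. It has level $0$. Its color is $k-1$ for odd $t$ and $k$ for even $t$. Each link has one end in $U$ and one in $V$. Choose numbers $h_1,\dots,h_T$ successively, with $h_{t+1}=h_t\pm1$, so that for each link the copy containing its end in $V$ has the smaller number. For $i\le k-2$, the support of row $i$ of $N'$ in copy $t$, if nonempty, is a block of color $i$ and level $h_t$.

Condition (b) holds because $N'$ has no zero column. For (a), let $u,v$ share a block and fix a color $i$. We may assume that both lie in blocks of color $i$, since otherwise $\lambda_i(v)<\lambda_i(u)$ is automatic.

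Suppose first that $u$ and $v$ are in the same copy. A copy has at most one node in links of a given color, so $i\le k-2$, and they lie in the same block of color $i$. Otherwise $u$ and $v$ form a link. Then either $i$ is the color of this link, or $i\le k-2$ and the choice of the $h_t$ gives $\lambda_i(v)<\lambda_i(u)$. Thus we have a scheme.

The row blocks say that $y\in Y$ equals $\mu_t|g|$ on copy $t$, for some $\mu_t\ge0$. The links say that $\mu_{t+1}=\chi\mu_t$. So $Y$ is a ray, on which the last output is $\chi^T$ times the first input. Apply Lemma 5. $\square$

*Proof of Theorem 4.* We prove (i) for cones and polytopes together. Let $\alpha x\le\beta$ define a facet, where the entries of $\alpha$ are coprime integers, and let $F_i=P_i\cap\{\alpha x=\beta\}$.

For nonempty $F_i$, let $L_i$ be the linear space parallel to its affine hull. It is the kernel of a totally unimodular matrix. Choose a point $p^i\in F_i$, taking $p^i=0$ for cones and a 0/1 vertex for polytopes. The hyperplane $\alpha^\perp$ is spanned by the spaces $L_i$ and by at most $k-1$ differences of these points.

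Take a basis of each $L_i$ as in Fact 7. From these bases and the differences, select $n-1$ independent vectors as the rows of an integer matrix $R$. Let $R_i$ consist of the $n_i$ rows taken from the basis of $L_i$, and let $r$ be the number of differences selected. Then $r=0$ for cones and $r\le k-1$ for polytopes.

The vector of signed maximal minors of $R$ is a nonzero integer multiple of $\alpha$. Each difference has squared length at most $n$, and each $R_i$ is totally unimodular. The Cauchy–Binet formula and Fischer's determinant inequality give
$$\|\alpha\|_2^2\le\det(RR^\top)\le n^r\prod_i\det(R_iR_i^\top)\le n^r\prod_i\binom n{n_i}\le n^r\binom{kn}{\sum_in_i}\le n^r(ek)^n .$$
This proves both upper bounds.

Adding isolated elements to $E$ replaces $K(E)$ by its product with an orthant, which preserves facets. So (ii) follows from Example 6.

For (iii), choose $k_0\ge8$ with $c_0\sqrt{k_0-2}\ge1$, and let $c=\min\{1/k_0,\,c_0^2/32\}$. For $k<k_0$ the claimed bound is at most 1, and there is nothing to prove. For $k\ge k_0$ we have $n\ge3k$. Put
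$$\theta=c_0\sqrt{k-2}\in[1,\sqrt k],\qquad T=\Big\lfloor\frac{n-2k}{k-1}\Big\rfloor\ge1 .$$
Then $(k-2)T\ge n-3k-n/(k-1)$. We also have $k^k\le2^n$ and $k\le2^{k-1}$. Fact 8 and Lemma 9 now give
$$\Gamma(n,k)\ge\theta^{(k-2)T}\ge\theta^n\,k^{-3k/2}\,k^{-n/(2k-2)}\ge(\theta/4)^n\ge(ck)^{n/2}.$$

Finally, consider the polytope
$$Q(E)=\operatorname{conv}\bigcup_{i=1}^k\big(P_i\cap[0,1]^E\big).\tag{2}$$
It contains the origin and generates the cone $K(E)$. Hence every facet-defining inequality of $K(E)$ also defines a facet of $Q(E)$. This transfers (ii) and (iii) to polytopes. $\square$

## 4 Complementarity in Stable Set and Assignment Problems

Fonlupt and Uhry [7] proved that, if deleting one node makes a graph bipartite, then its stable set polytope is described by the bounds and the edge and odd cycle inequalities. In particular, coefficients $0,\pm1$ suffice for a bipartite graph with one added edge. A second edge removes this restriction.

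**Corollary 10.** *For any positive integers $\beta_1,\dots,\beta_p$, there is a graph with $O(\sum_j\log2\beta_j)$ nodes that becomes bipartite after deleting two edges, and whose stable set polytope has a facet with $p+1$ coefficients in the ratio $1:\beta_1:\dots:\beta_p$.*

*Proof.* Let $E$ and the facet $\alpha x\le0$ be those constructed for Corollary 3, for the pattern of $x_{z_1}x_{z_2}=x_{z_3}x_{z_4}=0$. The prescribed coefficients belong to lower elements.

Join $a$ and $b$ whenever $a<b$. Add four nodes $z_i'$, the edges $z_iz_i'$, and the two edges $z_1'z_2'$ and $z_3'z_4'$. Without the last two edges, the graph is bipartite.

Set $s_a=x_a$ for lower elements, $s_b=1-x_b$ for upper elements, and $s_{z_i'}=x_{z_i}$. This injective affine map sends the 0/1 points of the sets $P_i$ onto the stable sets that satisfy $s_{z_i}+s_{z_i'}=1$ for $i=1,\dots,4$. The polytopes $P_i\cap[0,1]^E$ are integral, so the map identifies the polytope $Q(E)$ of (2) with a face of the stable set polytope.

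Every facet of a face is cut out by a facet of the whole polytope. As $Q(E)$ is full-dimensional, some facet-defining inequality of the stable set polytope becomes a positive multiple of $\alpha x\le0$ under our substitution. The substitution leaves the coefficients of lower elements unchanged. $\square$

We close with an example in which the polytope is not constructed for the purpose. Walter [10] gave an explicit description of the bipartite matching polytope with one linearized quadratic monomial. For matroids, Fischer, Fischer and McCormick [6] handle a monomial of any degree. For assignments, degree three already requires exponential coefficients.

**Theorem 11.** *Let $m\ge1$ and $N\ge3m+5$. Every system of linear inequalities with integer coefficients that describes the convex hull of the $N\times N$ permutation matrices with $x_{12}x_{23}x_{31}=0$ has a coefficient of absolute value at least $2^{m-2}$.*

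Equations count here as pairs of inequalities. The bound also applies to the polytope with an additional variable equal to $x_{12}x_{23}x_{31}$, since that variable can be set to zero. The proof uses the classical construction of addition by lines in three directions.

*Proof.* Let $W=\{4,\dots,N\}$ and $L=2^m$. Indices $i,j\in\{1,2,3\}$ are read modulo 3. Give $3m+2$ distinct elements of $W$ the names and vectors
$$p(o)=(0,0,0),\quad p(a_t)=(2^t,0,0),\quad p(a_t')=(2^t,2^t,0),\quad p(a_t'')=(2^{t+1},2^t,0),$$
where $0\le t\le m$ for $a_t$, and $0\le t<m$ for $a'_t$ and $a''_t$. Set $p(w)=0$ for the other elements of $W$. Thus $p(w)\in[0,L]^3$ for all $w$. For $w,w'\in W$, define arc weights by
$$
\begin{gathered}
\omega(i,i)=0,\qquad\omega(i,i+1)=-L,\qquad\omega(i+1,i)=2L,\\
\omega(i,w)=p_i(w),\qquad\omega(w,i+1)=2L-p_i(w),\qquad\omega(w,w')=\max_i\big(p_i(w')-p_i(w)\big).
\end{gathered}
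$$

Fix $i$, and put $\pi(i)=0$, $\pi(i+1)=2L$, $\pi(i+2)=L$ and $\pi(w)=p_i(w)$. Inspection shows that $\omega(a,b)\ge\pi(b)-\pi(a)$ for every arc other than $(i,i+1)$. Summing over a permutation that avoids this arc gives $\omega x\ge0$. So $\omega x\ge0$ is valid for the hull.

This inequality is tight at the identity. It is also tight at the permutations whose only nontrivial cycle is
$$(i,\ w,\ i+1,\ i+2)\qquad\text{or}\qquad(i,\ w,\ w',\ i+1,\ i+2),\tag{3}$$
where in the second case $i$ attains the maximum in $\omega(w,w')$. All these permutations belong to the hull.

By linear programming duality, $\omega$ is a nonnegative combination of the coefficient vectors of inequalities $\gamma x\ge\delta$ of the given system that are tight at all these permutations. Consider one such $\gamma$. Comparing the second cycle in (3) with the cycle $(i,w',i+1,i+2)$ gives
$$\gamma(i,w')-\gamma(i,w)=\gamma(w,w')-\gamma(w,w)\tag{4}$$
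whenever $i$ attains the maximum in $\omega(w,w')$.

Put $g_i(w)=\gamma(i,w)-\gamma(i,o)$. Suppose that $i\ne j$ and that $p_i-p_j$ has the same value at $w$ and $w'$. Then coordinates $i$ and $j$ of $p(w')-p(w)$ are equal. After exchanging $w$ and $w'$ if necessary, both are maximal. By (4), $g_i-g_j$ also has the same value at $w$ and $w'$.

We apply this observation to $\xi=g_1-g_3$, $\eta=g_2-g_3$ and $\xi-\eta$. Let $t<m$ and $\tau=\xi(a_t)$.

- Comparing $a_t$ with $o$ gives $\eta(a_t)=0$.
- Comparing $a_t'$ with $a_t$ and with $o$ gives $\xi(a_t')=\eta(a_t')=\tau$.
- Comparing $a_t''$ with $a_t'$ and with $a_t$ gives $\eta(a_t'')=\tau$ and $\xi(a_t'')=2\tau$.
- Comparing $a_{t+1}$ with $a_t''$ gives $\xi(a_{t+1})=2\tau$.

Hence $\xi(a_m)=2^m\xi(a_0)$.

The quantity $\xi(a_0)$ is linear in $\gamma$, and it equals 1 when $\gamma$ is replaced by $\omega$. It is therefore a nonzero integer for at least one $\gamma$ in the combination. For this $\gamma$ we have $|\xi(a_m)|\ge2^m$. Since $\xi(a_m)$ is a signed sum of four coefficients of $\gamma$, the theorem follows. $\square$
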